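# Rational Root Finding Algorithms That Converge Faster Than Interpolation on the Same Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stationary algorithms, in exact arithmetic, for a simple root of a smooth real function. Each step uses the last $n+1$ points and function values, $n\ge1$, and nothing else is stored. Rate is measured over many steps (R-order). Interpolation on these data has the classical rate $p_n$, with $p_1=1.618\ldots$ for the secant method.

For every $n$ we construct a single rational iteration function, on the same data, whose rate exceeds $p_n$. It attains this rate whenever the error constant of inverse interpolation is nonzero and the starting points are near the root, at comparable distances from it. For the secant data the rate is $3^{4/9}=1.629\ldots$. We also construct a continuous semialgebraic iteration function whose rate exceeds $p_n$ for every smooth function and all distinct starting points near the root.

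Without memory the situation is different. A continuous iteration function that fixes roots and uses $f,f',\dots,f^{(q-1)}$ at one point cannot have rate greater than $q$ on every analytic function, uniformly over nearby starts.

## I. Introduction

The secant method and its higher analogues are usually regarded as the fastest algorithms for the data they use. Their rates are given by Traub [7]. Proving optimality meets a difficulty noticed by Winograd and worked out in Cohen's thesis [2]: an algorithm can write old data into the remote digits of an iterate and read them back later. Cohen saw no clear way to describe the algorithms that refrain from this. He strengthened the definition of rate instead, and proved that interpolation is optimal in the new sense.

Rissanen [6] proved optimality of the secant method under an additional condition on its competitors. Woźniakowski [8] obtained general optimality theorems with a definition of order that tests all functions sharing the given information. With unlimited memory, the best rate obtainable from function values is 2, by Brent, Winograd and Wolfe [1]. For multipoint algorithms without memory, the bound on one-step order conjectured by Kung and Traub [4] was recently proved by Colbrook [3].

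These results do not answer the original question. Digit encoding is discontinuous and not algebraic, and Cohen's example needs a specially prepared starting point. One would therefore expect interpolation to be optimal, with no comparison functions in the definition of rate, once the iteration function is required to be an ordinary formula.

We show that this expectation is false for every derivative-free algorithm of interpolation type, beginning with the secant method. Theorem (15) gives a faster rational algorithm, for comparable starting points and a nonzero error constant. Theorem (16) removes both restrictions with a continuous semialgebraic algorithm. Neither algorithm has a step counter or a stored parameter, and both commute with affine changes of the variable $x$. On the secant data, eighteen steps raise the error to the power $6561$, against about $5778$ for the secant method. Some individual steps are slower than interpolation, so there is no conflict with the theorems quoted above.

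The construction uses the fact that the interpolation error carries the unknown error constant into the next function value. Suppose the stored values determine that constant approximately. A suitable step then makes the new stored values determine it to twice as many digits, up to a natural limit, at almost no cost in accuracy. Meanwhile the number of correct digits of the root grows only by the factor $p_n<2$. Eventually the constant is known well enough to cancel the leading error term. Traub's self-accelerating methods [7] also estimate a constant in order to cancel an error term, but they keep extra information for the purpose.

Part II gives the constructions. Part III shows that continuity does suffice when there is no memory.

## II.1 Notation

The secant method passes a line $x=h(y)$ through the last two pairs $(f(x_j),x_j)$ and takes $x_{k+1}=h(0)$. Our algorithms use the same interpolant but aim at a small nonzero value of $f$. In general we use the following notation.

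(i) $f$ is real and infinitely differentiable near a simple root $\alpha$. Its local inverse is $g$, and $y_k=f(x_k)$.

(ii) $Y_k=(y_{k-n},\dots,y_k)$ is the *window* at step $k$, and $\Pi_k=y_{k-n}\cdots y_k$.

(iii) $h_k$ is the polynomial of degree at most $n$ with $h_k(y_j)=x_j$ for $k-n\le j\le k$. The entries of the window must be distinct.

(iv) A *monomial* is a product of rational powers of positive variables. In a *Laurent* monomial the powers are integers, and the variables need only be nonzero.

(v) $u\asymp v$ means $u=O(v)$ and $v=O(u)$. Implied constants may depend on $f$ and on the algorithm.

(vi) $p=p_n\in(1,2)$ is the positive root of

$$p^{n+1}=p^n+\dots+p+1. \tag{1}$$

All algorithms in Part II have the form

$$x_{k+1}=h_k\big(\Psi(Y_k)\big), \tag{2}$$

where $\Psi$ depends neither on $f$ nor on $k$. We call $\Psi(Y_k)$ the *target*. The choice $\Psi=0$ is inverse interpolation.

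## II.2 Rate of Convergence

**(3) Definition:** An algorithm has *rate* $\rho>1$ on $f$ if there are $\delta,A>0$ such that all distinct starting points $x_{-n},\dots,x_0$ within $\delta$ of $\alpha$ produce a well defined sequence with

$$|x_k-\alpha|\le \exp(-A\rho^k),\qquad k\ge0.$$

The sequence stops if it reaches $\alpha$. The algorithm has rate $\rho$ *from comparable starts* if, for each $R>1$, this holds for the starting points satisfying $|x_i-\alpha|\le R|x_j-\alpha|$ for all $i,j$. In that case $\delta$ and $A$ may depend on $R$.

This is the usual lower bound on R-order [5], required uniformly in the starting points.

**(4) Lemma:** Let $x_{k+1}=h_k(z)$, and let $r=\max(|z|,|y_{k-n}|,\dots,|y_k|)$ be small. Then

$$y_{k+1}=z-\big(c+O(r)\big)\prod_{j=k-n}^k(y_j-z),\qquad c=c(f)=\frac{(-1)^{n+1}g^{(n+1)}(0)}{(n+1)!\,g'(0)}. \tag{5}$$

**Proof:** The interpolation remainder is

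$$g(z)-h_k(z)=\frac{g^{(n+1)}(\xi)}{(n+1)!}\prod_j(z-y_j),\qquad |\xi|\le r.$$

Apply the mean value theorem to $y_{k+1}-z=f(h_k(z))-f(g(z))$. ∎

When $c\neq0$, inverse interpolation has $|y_{k+1}|\asymp|\Pi_k|$, so its rate is $p$ and no more. For $n=1$, the condition $c\ne0$ means $f''(\alpha)\ne0$.

## II.3 Implicit Use of Past Data

**(6) Example:** Take $n=1$ and keep only the leading terms of (5), so that $y_{k+1}=z-c\,y_ky_{k-1}$. Suppose that $\hat c=y_k/y_{k-1}^2$ is close to $c\neq0$. The target $z=-y_k^2/y_{k-1}$ gives

$$y_{k+1}=-(\hat c+c)\,y_ky_{k-1},\qquad \frac{y_{k+1}^2}{4y_k^3}=c+\frac{(\hat c-c)^2}{4\hat c}.$$

The step is as accurate as a secant step, up to a constant factor. Although $y_{k-1}$ has been discarded, the new window determines $c$ with the square of the former error.

We shall repeat steps of this kind, in a form that works for every value of $c$. The sizes $|y_k|\approx t^{b_k}$ will be prescribed in advance.

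**(7) Definition:** Let $L\ge2$ be an integer, let $N=L+n+2$, and let $\lambda,\kappa,\sigma>0$. Let $(b_k)_{k\in\mathbb Z}$ be positive numbers with $b_{k+N}=\lambda b_k$. Put

$$B_k=b_{k-n}+\dots+b_k,\qquad \gamma_k=b_k/b_{k-1},\qquad d_k=\min(b_{k-n},\,b_{k+1}-b_k),$$

$$m_1=\min(\sigma,d_0),\qquad m_{k+1}=\min(2m_k,d_k)\quad(1\le k<L).$$

These numbers form a *schedule* if

(a) $b_{k+1}=B_k-\kappa$ for $0\le k<L$;

(b) $B_L<b_{L+1}<B_L+m_L$;

(c) $B_{L+1}>b_{L+2}$, and $B_k-b_{k+1}>\lambda\sigma$ for $L+2\le k<N$;

(d) $1<\gamma_{-n}<\gamma_{-n+1}<\dots<\gamma_L<p<\gamma_{L+1}$, and $\sigma<b_{-n}$;

(e) $\lambda>p^N$.

The $N$ ratios in (d) make up one period, and their product is $\lambda$. The steps in (a) will determine $c$ with error $O(t^{m_L})$. The step in (b) uses this estimate, and the steps in (c) prepare the next cycle.

Let $e_{-n}=\dots=e_0=1$ and $e_{k+1}=e_{k-n}+\dots+e_k$ for $k\ge0$.

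**(8) Lemma:** For every $n\ge1$ there is a schedule with the following properties.

(i) $\lambda,\kappa,b_{-n},\dots,b_N$ are integers, and $b_{-n}>1$.

(ii) For $0\le k<N$, the numbers $b_{k-n},\dots,b_k$ have greatest common divisor 1 and are not $n+1$ consecutive terms of $(e_j)$.

For $n=1$ one can take $N=18$ and $\lambda=3^8$.

The proof is given in Appendix A. We fix such a schedule and put $\rho_n=\lambda^{1/N}$. Thus $\rho_n>p_n$ and $\rho_1=3^{4/9}$.

## II.4 The Basic Cycle

We first construct a separate target for each of the $N$ steps.

Consider the vectors $(a_{-n},\dots,a_L;\kappa')$ satisfying

$$a_{k+1}=a_{k-n}+\dots+a_k-\kappa',\qquad 0\le k<L.$$

They form a space of dimension $n+2$ which contains $(b;\kappa)$. The recurrence is reversible, so for $0\le k\le L$ the projection to $(a_{k-n+1},\dots,a_k)$ is onto $\mathbb R^n$. Its kernel has dimension 2 and does not contain $(b;\kappa)$.

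Choose a rational subspace $V$ of dimension $n$ that contains $(b;\kappa)$ and meets each of these kernels only in zero. This can be done by adjoining rational vectors one at a time, avoiding finitely many proper subspaces each time.

On $V$, the coordinates $a_{k-n}$ and $\kappa'$ are rational linear forms in $a_{k-n+1},\dots,a_k$. To a form $\sum r_ja_j$ associate the monomial $\prod y_j^{r_j}$, and call $\sum r_jb_j$ its *degree*. Let $U_k$ and $E_k$ be the monomials associated with these two forms, and put

$$w_k=\frac{y_{k-n}}{U_k},\qquad P_k=\frac{U_k\,y_{k-n+1}\cdots y_k}{E_k}.$$

Then $\Pi_k=w_kE_kP_k$. The degrees of $w_k,E_k,P_k$ are $0,\kappa,B_k-\kappa$.

For $k<L$, the three monomials $w_{k+1}$, $y_{k+1}/P_k$ and $E_{k+1}/E_k$ involve only the variables of $Y_{k+1}$. Their linear forms vanish on the projection of $V$ to these $n+1$ coordinates, which is a hyperplane. The first two forms are nonzero. Hence there are rational numbers $\zeta_k\ne0$ and $\nu_k$ such that, identically,

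$$y_{k+1}/P_k=w_{k+1}^{\zeta_k},\qquad E_{k+1}/E_k=w_{k+1}^{\nu_k}. \tag{9}$$

Define analytic functions near $w=1$ by $F_1(w)=w^{\nu_0}(1-w^{\zeta_0})$ and, for $1\le k<L$,

$$G_k(w)=1+\int_1^wF_k,\qquad H_k(w)=G_k(w)-wF_k(w),$$

$$F_{k+1}(w)=w^{\nu_k}F_k\big(H_k^{-1}(w^{\zeta_k})\big).$$

To see that this is legitimate, suppose $F_k(1)=0$ and $F_k'(1)\ne0$, as holds for $k=1$. Then $H_k(1)=1$ and $H_k'(1)=-F_k'(1)\neq0$, so $H_k$ is locally invertible. Moreover $F_{k+1}(1)=0$ and $F_{k+1}'(1)=-\zeta_k\ne0$. All these functions have rational Taylor coefficients at 1.

Fix a sign $\theta=\pm1$. The targets are

$$
\Psi_k=\begin{cases}
P_0,&k=0,\\
P_k\,G_k(w_k),&1\le k<L,\\
\theta\,y_L^{\gamma_{L+1}}+\Pi_L\,F_L(w_L)/E_L,&k=L,\\
|y_k|^{\gamma_{k+1}},&L<k<N.
\end{cases} \tag{10}
$$

Put $D=2B_N$ and

$$\varepsilon=\min(\kappa,\ \sigma,\ B_L+m_L-b_{L+1},\ B_{L+1}-b_{L+2})>0.$$

**(11) Definition:** A positive window $Y_0$ is *ready*, with parameter $t$, if $y_0=t^{b_0}$ and

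$$\big|y_{k+1}/y_k^{\gamma_{k+1}}-1\big|\le t^\sigma\qquad(-n\le k<0).$$

A window is *regular* if its entries satisfy $y_j=\pm t^{b_j}(1+O(t^\varepsilon))$, with sign $\theta$ for $j=L+1$ and sign $+$ otherwise. A *substitute* for $\Psi_k$ is a function that differs from $\Psi_k$ by $O(t^D)$ on regular windows $Y_k$.

Readiness does not involve $c$.

**(12) Lemma:** Let $Y_0$ be ready, with $t$ sufficiently small. Perform steps $0,\dots,N-1$ with substitutes for the targets (10). Then every window is regular, and $Y_N$, renumbered as $Y_0$, is ready with parameter $t'=t^\lambda(1+O(t^\varepsilon))$.

**Proof:** A ready window is regular and has $w_0=1+O(t^\sigma)$. We show by induction that, for $1\le k\le L$, the window $Y_k$ is regular and

$$F_k(w_k)/E_k=c+O(t^{m_k}). \tag{13}$$

Let $0\le k<L$, let $Y_k$ be regular, and put $G_0=1$. The target satisfies $z\asymp t^{b_{k+1}}$. In (5) we have $r\asymp t^{b_{k-n}}$ and $\prod_j(1-z/y_j)=1+O(t^{b_{k+1}-b_k})$. Thus $y_{k+1}=z-\tilde c\,\Pi_k$ with $\tilde c=c+O(t^{d_k})$. Dividing by $P_k$ gives

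$$v:=y_{k+1}/P_k=G_k(w_k)-\tilde c\,E_kw_k+O(E_kt^{d_k}).$$

The last term accounts for the substitute, since $D-B_k\ge d_k$. In particular $v=1+O(t^\varepsilon)$, so $Y_{k+1}$ is regular.

For $k=0$, (9) gives

$$F_1(w_1)/E_1=(1-v)/E_0=\tilde c\,w_0+O(t^{d_0})=c+O(t^{m_1}).$$

For $k\ge1$, let $w^*$ be the solution near 1 of $F_k(w^*)=\tilde cE_k$. By (13),

$$w_k-w^*=O\big(E_k\,t^{\min(m_k,d_k)}\big).$$

The function $G_k(w)-F_k(w^*)w$ is stationary at $w^*$, where its value is $H_k(w^*)$. Therefore

$$v=H_k(w^*)+O\big((w_k-w^*)^2\big)+O(E_kt^{d_k})=H_k(w^*)+O(E_kt^{m_{k+1}}).$$

Using (9) again,

$$F_{k+1}(w_{k+1})/E_{k+1}=F_k\big(H_k^{-1}(v)\big)/E_k=\tilde c+O(t^{m_{k+1}}).$$

Since $m_{k+1}\le d_k$, this proves (13).

At step $L$ the target is $O(t^{B_L})$, by (13) and (7b). Since $B_L-b_L\ge b_{L-n}>m_L$, formula (5) gives $y_{L+1}=z-(c+O(t^{m_L}))\Pi_L$. By (13) the terms in $c$ cancel, leaving

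$$y_{L+1}=\theta\,y_L^{\gamma_{L+1}}+O(t^{B_L+m_L}).$$

So $Y_{L+1}$ is regular, by (7b).

For $L<k<N$, formula (5) gives

$$y_{k+1}=|y_k|^{\gamma_{k+1}}\big(1+O(t^{B_k-b_{k+1}})\big),$$

and regularity persists by (7c). Define $t'$ by $y_N=(t')^{b_0}$. Then $t'=t^\lambda(1+O(t^\varepsilon))$. In the last $n$ steps the exponent $B_k-b_{k+1}$ strictly exceeds $\lambda\sigma$. The relative errors in these steps are therefore at most $(t')^\sigma$ when $t$ is small. ∎

The lemma can be applied again and again with the same constants. After $i$ cycles the parameter satisfies $-\log t_i\asymp\lambda^i(-\log t)$. Once a ready window is reached, the rate is therefore $\rho_n$. It remains to reach such a window and to dispense with the step counter.

## II.5 A Rational Algorithm

**(14) Lemma:**

(i) Each $\Psi_k$ has a substitute that is a finite rational linear combination of monomials of integer degree in the $|y_j|$.

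(ii) Suppose some positive variables have the form $t^{\beta_j}(1+O(t^{\varepsilon'}))$, where $\varepsilon'>0$ and the integers $\beta_j$ have greatest common divisor 1. Then any monomial of integer degree with respect to the $\beta_j$ agrees with a Laurent polynomial over $\mathbb Q$ up to any prescribed power of $t$.

(iii) For $\theta=1$, each $\Psi_k$ has a Laurent polynomial over $\mathbb Q$ as a substitute.

**Proof:** Since $w_k=1+O(t^\varepsilon)$, we obtain (i) by replacing $G_k$ and $F_L$ with Taylor polynomials of high degree.

For (ii), choose a Laurent monomial $\tau$ of degree 1. If $X$ has integer degree $d$, then $W=(X/\tau^d)^l$ is a Laurent monomial of degree 0 for some integer $l\ge1$. Thus $X=\tau^dW^{1/l}$ with $W=1+O(t^{\varepsilon'})$, and we truncate the binomial series.

Part (iii) follows from (i), (ii) and Lemma (8). ∎

**(15) Theorem:** For every $n\ge1$ there is a rational function $\Psi$, with rational coefficients, such that the algorithm (2) has rate $\rho_n>p_n$ from comparable starts on every $f$ with $c(f)\ne0$. For all large $k$,

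$$|x_{k+N}-\alpha|\asymp|x_k-\alpha|^\lambda .$$

For $n=1$ we have $N=18$, $\lambda=6561$ and $\rho_1=3^{4/9}$.

**Proof:** Take $\theta=1$. We give a finite list of Laurent polynomial targets leading to a ready window, and then merge all the targets into one function.

*Reaching a ready window.* Let $s$ be the absolute value of one of the starting values of $f$. All of them are then $\asymp s$, with constants depending on $R$. Fix a prime $M>b_N$ and proceed as follows, using (5) at each step.

1. Use the target 0. Since $c\ne0$, we get $|y_k|\asymp s^{e_k}$. Continue until all exponents in the window exceed $2M$.

2. The recurrence for $e_k$ preserves the greatest common divisor of a window, so there is a Laurent monomial $\tau$ with $|\tau|\asymp s$. Use the target $\tau^2$. The new value is positive and $\asymp s^2$. Call it $t$.

3. Use the target $t^M$, and then the target $t^{b_{-n}}$. The value $t$ is in the window on both occasions. The results are $t^M(1+O(t))$ and $t^{b_{-n}}(1+O(t))$. Renumber so that the latter is $y_{-n}$.

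4. For $k=-n,\dots,-1$, use the target $y_k^{\gamma_{k+1}}$. The window contains both $y_k$ and the value near $t^M$, whose exponents are coprime. By Lemma (14), the target may therefore be replaced by a Laurent polynomial, to any required accuracy. These two entries contribute factors $O(y_k)$ and $O(z)$ to the product in (5), so
$$y_{k+1}=y_k^{\gamma_{k+1}}\big(1+O(t^{b_k})\big).$$

Since $b_k\ge b_{-n}>\sigma$, the final window is ready when $s$ is small. Each new value has a different order of magnitude from the others in its window, so every interpolant exists. These conclusions are unchanged if the targets are perturbed by a sufficiently high power of $s$.

*Recognizing the step.* Call each of these finitely many steps, and each of the $N$ steps of the cycle, a *phase*. In each phase the entries of the window have absolute values $\asymp u^{\beta_0},\dots,u^{\beta_n}$, where $\beta$ is a fixed vector of positive integers. Here $u=s$ before the first cycle, and afterwards $u$ is the parameter of the current cycle.

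No two phases have proportional vectors. Those of item 1 and of the cycle are distinct and have greatest common divisor 1, by Lemma (8). They are also nondecreasing, with consecutive ratios below $M$. Every remaining vector has a descent or a consecutive ratio equal to $M$. The remaining vectors are distinguished from one another by the position of their least entry, except for two that have it in second place. One of these has $\beta_1/\beta_0<1/M$, and the other has $\beta_1/\beta_0=b_{-n}/M$.

Write a window as $(v_0,\dots,v_n)$, and let $\Psi_\beta$ be the Laurent polynomial target of the phase with vector $\beta$. For a positive integer $J$ put

$$S_\beta=\sum_{i,l=0}^n\left(\frac{v_i^{\beta_l}}{v_l^{\beta_i}}\right)^2,\qquad
\Psi=\frac{\sum_\beta S_\beta^{-J}\,\Psi_\beta}{\sum_\beta S_\beta^{-J}}.$$

In the phase $\beta$ we have $S_\beta\asymp1$. For any other phase $\beta'$, some integer $\beta_i\beta'_l-\beta_l\beta'_i$ is negative, so $1/S_{\beta'}=O(u^2)$. Every target is $O(u^{-C})$ for a fixed $C$. Hence

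$$\Psi-\Psi_\beta=O(u^{2J-C}).$$

Choose $J$ so large that this error is admissible in every phase. The choice depends only on the finitely many exponents involved, and not on $f$ or $R$. The algorithm (2) then reaches a ready window in a fixed number of steps, and $\Psi$ is a substitute for every $\Psi_k$. The theorem follows from Lemma (12) and $|x_k-\alpha|\asymp|y_k|$. ∎

## II.6 A Continuous Algorithm for Arbitrary Starting Points

An arbitrary starting window may resemble the middle of a cycle while giving a wrong estimate of $c$. Continuity also forces regions in which two targets are mixed. We use the signs of the function values to deal with both difficulties.

**(16) Theorem:** Let $n\ge1$ and $p_n<\rho<\rho_n$. There is a continuous semialgebraic function $\Psi$ on $\mathbb R^{n+1}$ such that the algorithm (2) has rate $\rho$ on every smooth $f$ at every simple root, from all distinct starting points near the root. For $n=1$ one may take $\rho=1.629$.

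**Proof:** Take $\theta=-1$ and the substitutes of Lemma (14)(i). It is enough to define $\Psi$ where all $|y_j|<1$, since the arguments can then be truncated to $[-\frac12,\frac12]$. For a window with nonzero entries put

$$\mu=\min_j|y_j|,\qquad r_j=\frac{\log|y_j|}{\log|y_{j-1}|}.$$

*Phases and zones.* Index the phases of the cycle by $k=-n,\dots,L+1$, modulo $N$. Phase $k$ has the ratio vector $(\gamma_{k-n+1},\dots,\gamma_k)$ and the sign pattern of a regular window.

Add $n$ *entry phases*, with indices $k=-n,\dots,-1$. Entry phase $k$ has the target $|y_k|^{\gamma_{k+1}}$. Its ratio vector is obtained from that of cycle phase $k$ by replacing $\gamma_j$ with 1 for $j\le-n$. Its sign pattern is $(-,+,\dots,+)$ if $k=-n$, and is entirely positive otherwise.

All the ratio vectors are distinct. Each sign pattern has at most one minus sign, and only phase $L+1$ ends in a minus sign.

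Choose rational numbers $\Gamma_k$ with

$$\gamma_k<\Gamma_k<\min(\gamma_{k+1},B_k/b_k)\quad(-n\le k\le L),\qquad 1<\Gamma_{L+1}<\gamma_{L+2}.$$

This is possible by (7). Indeed $B_k/b_k>\gamma_{k+1}$ unless $k=L$, and (7d) gives

$$B_L/b_L>1+p^{-1}+\dots+p^{-n}=p>\gamma_L.$$

The *zone* of a phase is the set of windows that have its sign pattern and whose ratios are within $2\eta$ of its ratios. The *core* is defined in the same way with $\eta$. These sets are semialgebraic when $\eta$ is rational. Take a rational $\eta>0$ so small that:

- the closed intervals of radius $2\eta$ about $1,\gamma_{-n},\dots,\gamma_{L+1}$ are disjoint, and hence so are the zones;
- $\Gamma_k>\gamma_k+3\eta$ for $k\le L$, and $\Gamma_{L+1}>1+3\eta$;
- $|\Pi_k|\le|y_k|^{\Gamma_k+\eta}$ in every zone of index $k$;
- $(1-2\eta)\rho_n\ge\rho$.

*Definition of $\Psi$.* A *restart pattern* consists of at least two minus signs followed only by plus signs, possibly none. On windows with such a pattern put $\Psi=\mu/2$. On all other windows outside the zones put $\Psi=-\mu/2$, and call this a *default step*.

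In a zone of index $k$, take

$$\chi\,\min\big(\Psi_k,|y_k|^{\Gamma_k}\big)-(1-\chi)\,\mu/2$$

and truncate it to $[-\mu/2,\mu/2]$. Here $\Psi_k$ is the chosen substitute or entry target. The function $\chi$ is continuous and semialgebraic, with values in $[0,1]$, and equals 1 on the core and 0 outside the zone. A quotient of distance functions provides it.

Put $\Psi=0$ when $\mu=0$. Then $\Psi$ is semialgebraic and continuous in each open orthant. Since $|\Psi|\le\mu/2$, it is continuous across the coordinate hyperplanes as well. On regular windows with small $t$, it agrees with the chosen substitutes.

*Convergence.* For starting points near enough to $\alpha$, (5) gives

$$|y_{k+1}-\Psi(Y_k)|\le C|\Pi_k|\le\mu/4.$$

Hence $|y_{k+1}|\le3\mu/4$. The values remain distinct and tend to zero, and $\mu=|y_k|$ after the first step. If $\Psi=\pm\mu/2$, then $y_{k+1}$ has the sign of $\Psi$ and $\mu/4\le|y_{k+1}|\le3\mu/4$.

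*Sequences that leave the zones.* Suppose a default step occurs at a time $\ge1$. The next window ends in a negative entry and its last ratio is near 1, so it lies in no zone. Default steps therefore continue until the window is entirely negative.

From an entirely negative window at a time $\ge1$, there follow $n$ restart steps. They produce a window of pattern $(-,+,\dots,+)$ with entries of comparable size. This window lies in the core of the first entry phase.

Renumber its last entry as $y_{-n}=t^{b_{-n}}$. The earlier entries are $O(t^{b_{-n}})$, and hence $O(t^{b_j})$ for their indices $j<-n$. By (5) and induction, the sequence passes through the cores of the entry phases, with

$$y_{k+1}=y_k^{\gamma_{k+1}}\big(1+O(t^{B_k-b_{k+1}})\big),\qquad -n\le k<0.$$

The exponents $B_k-b_{k+1}$ exceed $\sigma$, by (7c) and periodicity. So $Y_0$ is ready, and Lemma (12) applies from then on.

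Return to the original numbering. Let $k^*\le\infty$ be the first time $\ge n$ at which the window lies in no zone. If $k^*$ is finite, the step there is a default step or a restart step. In the second case some window at a time in $[1,k^*]$ ends in two minus signs, and so is entirely negative or gives a default step. In both cases a ready window is reached by time $k^*+3n+1$.

*Sequences that stay in the zones.* For $n\le k<k^*$, the ratio $r_k$ is within $2\eta$ of exactly one of $1,\gamma_{-n},\dots,\gamma_{L+1}$. Call that number the *level*. It equals $\gamma_{L+1}$ exactly when $y_k<0$.

If $Y_k$ lies in a zone of index $j$, then

$$y_{k+1}\le|y_k|^{\Gamma_j}+C|\Pi_k|\le2|y_k|^{\Gamma_j}.$$

Thus $y_{k+1}>0$ implies $r_{k+1}\ge\Gamma_j-\eta$. Consequently the level 1 cannot occur after time $n$, and the level strictly increases while the values stay positive.

The levels for $n<k<k^*$ therefore fall into blocks, apart from fewer than $N$ at the end. Each block is an increasing selection from $\gamma_{-n},\dots,\gamma_L$, possibly empty, followed by $\gamma_{L+1}$. The product of all $N$ ratios is $\rho_n^N$, and every omitted ratio is less than $p<\rho_n$. A block of length $l$ thus has product at least $\rho_n^l$. Over this block, $-\log|y_k|$ is multiplied by at least $((1-2\eta)\rho_n)^l\ge\rho^l$.

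Up to any given time, all but a bounded number of steps belong to complete blocks or to complete cycles of Lemma (12). The other steps do not increase $|y_k|$. The bound on their number is independent of the starting points, so the algorithm has rate $\rho$. ∎

## III. Algorithms Without Memory

We now consider

$$x_{k+1}=\Phi\big(x_k,f(x_k),\dots,f^{(q-1)}(x_k)\big),\qquad q\ge1.$$

The bound $q$ on the order of a single step is classical [4], [7], as is the perturbation used below. That bound does not by itself limit the rate in Definition (3), because a sequence might avoid the points at which a step is slow. Continuity prevents this.

**(17) Theorem:** Let $\Phi$ be continuous on the data with $f'(x)\ne0$ (on all data if $q=1$), and let $\Phi=x$ whenever $f(x)=0$. Then there is an analytic $f$ with a simple root on which $\Phi$ has no rate $\rho>q$.

**Proof:** Let $g$ range over a small box of polynomials of degree at most $q$, centered at $g(y)=y$, such that $\frac12\le g'\le2$ on $[-1,1]$. Let $f=g^{-1}$, whose root is $g(0)$. Write $\Phi_g(y)$ for the value of $\Phi$ on the data of $f$ at $x=g(y)$. Put

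$$\eta_1=\tfrac12,\qquad \eta_{k+1}=\eta_k^q/(2k^2).$$

Then $-\log\eta_k=O(k^2q^k)$.

Fix $\eta=\pm\eta_k$. Adding $s(y-\eta)^q$ to $g$ leaves the data at $g(\eta)$ unchanged and moves the root by $s(-\eta)^q$. By Fubini's theorem, the set of $g$ with

$$|\Phi_g(\eta)-g(0)|<\eta_k^q/k^2$$

has measure $O(k^{-2})$. By the Borel–Cantelli lemma, we can fix a $g$ that lies in only finitely many of these sets.

The map $T=f\circ\Phi_g$ takes $y_k$ to $y_{k+1}$. It is continuous near 0, with $T(0)=0$, and $|T(\pm\eta_k)|\ge\eta_{k+1}$ for all large $k$.

Starting from any large $K$, the intermediate value theorem gives intervals $I_k$, $k\ge K$, each equal to $[0,\eta_k]$ or $[-\eta_k,0]$, with $T(I_k)\supset I_{k+1}$. For every $j$, some start in $g(I_K)$ therefore has error at least $\eta_{K+j}/2$ after $j$ steps. This is incompatible with a bound $\exp(-A\rho^j)$ for $\rho>q$. ∎

**(18) Remark:** The algorithms of Part II are counterexamples to optimality and are not proposed for computation. Their formulas are very long and their gain is small. We have not determined the best rate of rational or continuous algorithms on these data, for which [1] supplies the upper bound 2. The construction also depends on $p_n<2$. It leaves open whether interpolation is optimal in these classes when the data contain both derivatives and memory.

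## Appendix A. Proof of Lemma (8)

For fixed $L$ and $\lambda$, the free parameters are $b_{-n},\dots,b_0,b_{L+1},\kappa,\sigma$. Condition (7a) and periodicity determine the remaining $b_k$. Conditions (7b)–(7d) are strict inequalities, and they are unchanged when all the free parameters are multiplied by a positive number.

*A limiting schedule.* Begin with $\kappa=0$ and $b_k=p^k$ for $-n\le k\le L$. By (1), $B_k=p^{k+1}$ for $0\le k\le L$. Since $p^{n+1}-p^n\ge1$, we have $d_k=p^{k-n}$ for $0\le k<L$. As $p<2$, induction gives

$$m_L=\min\big(2^{L-1}\sigma,\ p^{L-1-n}\big).$$

Put

$$\xi=\tfrac12p^{-n-2},\qquad \omega=\xi p^{-n-1},\qquad \sigma=\omega/4,\qquad b_{L+1}=(1+\xi)p^{L+1}.$$

Take $L$ so large that $2^{L-1}\sigma>p^{L-1-n}$, which is possible because $p<2$. Increasing $L$ if necessary, choose an integer $\lambda=(1+\xi')p^N$ with $0<\xi'\le\omega/2$. Then (7e) holds, and so does (7b), since $m_L=2\xi p^{L+1}$.

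For $L<k<N$ the window contains the index $L+1$, so

$$B_k-b_{k+1}\ge\xi p^{L+1}-\xi'p^N\ge\omega p^N/2>\lambda\sigma.$$

This proves (7c). We also have $\sigma<b_{-n}$ and

$$1<\gamma_{-n}=p\,\frac{1+\xi'}{1+\xi}<p<\gamma_{L+1}.$$

For $n=1$, take instead

$$L=15,\qquad \lambda=6561,\qquad \sigma=0.032,\qquad b_{16}=2720.$$

Here $2^{14}\sigma>524>p^{13}$, so $m_{15}=p^{13}>521$. Also $1364<b_{15}<1365$, $2206<B_{15}<2207$, and $4054<b_{17}=\lambda/p<4055$. Consequently

$$B_{15}<2720<B_{15}+m_{15},\qquad B_{16}>4084>b_{17},\qquad B_{17}-b_{18}>213>\lambda\sigma.$$

Moreover $1<\gamma_{17}<1.5<p<\gamma_{16}$, $\sigma<1/p$, and $p^{18}<5778<\lambda$.

*A schedule with $\kappa>0$.* In either case, replace $b_k$ by $p^k+\kappa/n$ for $-n\le k\le L$. This satisfies (7a). The ratios $\gamma_{-n+1},\dots,\gamma_L$ are now strictly increasing and less than $p$, and they tend to $p$ as $\kappa\to0$. For small $\kappa>0$, all the conditions of (7) therefore hold. Move the free parameters to nearby rational values and clear denominators.

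*The arithmetic conditions.* Choose an integer solution of $u_{k+1}=u_{k-n}+\dots+u_k$ whose initial window has greatest common divisor 1. Every window then has this property. By avoiding finitely many initial directions, we can ensure that the $k$th windows of $u$ and $b$ are not proportional for $0\le k\le L$. Each such pair of windows has a nonzero minor $\Delta_k=b_iu_j-b_ju_i$.

Let $Q$ be a large positive multiple of all the $\Delta_k$. Replace $b_k$ by $Qb_k+u_k$ for $-n\le k\le L$, and replace $\kappa,\sigma$ by $Q\kappa,Q\sigma$. Condition (7a) is preserved. A prime dividing every entry of the new $k$th window would divide $\Delta_k$, hence $Q$, and hence every entry of the $k$th window of $u$. This is impossible, so the windows with $0\le k\le L$ have greatest common divisor 1.

For large $Q$, the strict inequalities persist whenever $b_{L+1}/Q$ lies in a fixed small interval about the former value of $b_{L+1}$. By the prime number theorem, the number of primes available for $b_{L+1}$ tends to infinity with $Q$. Each other $b_j$ with $-n\le j\le N$ is $O(Q)$, so it is divisible by at most one of these primes. Choose for $b_{L+1}$ a prime dividing none of the other $b_j$. The windows with $L<k<N$ contain this prime, and so they also have greatest common divisor 1.

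Finally, $e_k/e_{k-1}\to p$ by the Perron–Frobenius theorem. As $Q\to\infty$, the entries of the schedule tend to infinity while its ratios stay a fixed distance from $p$. For large $Q$, therefore, $b_{-n}>1$ and no window of the schedule is a window of $(e_j)$. ∎
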